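\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CV}{{\rm CV}}
\newcommand{\ACV}{{\rm ACV}}
\newcommand{\Tr}{{\rm Trace}}
\newcommand{\tk}{\hat\theta}
\newcommand{\tki}{\hat\theta_{-i}}
\newcommand{\Fo}{F^{\circ}}

\title{An approximate cross-validation criterion for convex losses with kinks, and the asymptotic distribution of the leave-one-out correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf ABSTRACT.}
When an estimator minimizes one smooth loss and is assessed by another, leave-one-out crossvalidation equals the training loss plus a trace correction, up to $O_p(n^{-2})$. This expansion leaves out quantile regression and support vector machines, whose losses have kinks. We extend it, in fixed dimension, to estimating losses which are the sum of a smooth convex term and a Lipschitz convex function of a linear residual. Under density, moment and non-lattice conditions, $n$ times the difference between crossvalidation and training loss has an explicit limit law, built from a Poisson process of hyperplanes and a determinantal law. The classical trace is the mean of this law. When the two losses coincide, the trace formula is correct to order $1/n$ if and only if the kinks contribute nothing to the Hessian of the risk. Quantile regression with an intercept is covered along subsequences. For piecewise quadratic functions of the residual we also give a criterion which needs one full fit and $n$ small subproblems. It equals crossvalidation with probability tending to one if the smooth term is quadratic, and has error $O_p(n^{-2})$ under further smoothness, curvature and moment conditions. The results are illustrated on the choice of a quantile estimator and on the number of leave-one-out classification errors.

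\section{Introduction}

Leave-one-out crossvalidation (CV) and Akaike's criterion are asymptotically equivalent in regular likelihood models \citep{Stone77}. \citet{Com12} extended this fact to an estimator which minimizes the mean of a loss $\phi$ and is assessed by a second loss $\psi$. Their universal approximate crossvalidation criterion (UACV) rests on the expansion
\begin{equation}\label{uacv}
\CV=\Psi+\hat T/n+O_p(n^{-2}),
\end{equation}
where $\Psi$ is the mean assessment loss on the training sample and $\hat T$ is a trace which converges to a constant $T$. They require three derivatives of $\phi$ and two of $\psi$. Error bounds for related approximations were later obtained by \citet{Bei17} and \citet{Gio19}, and in high dimension by \citet{Rad20}. Nonsmooth penalties have been treated by \citet{Wil20}, \citet{Aud24}, \citet{Lin26} and \citet{Bel26}. In these results the nondifferentiable term does not depend on the observations.

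Less is known when each observation brings its own kink. \citet{Wang18} derived approximation formulas for such losses by smoothing and duality. Akaike-type corrections, justified by an expected optimism, were given by \citet{Bur95} and \citet{Gie19}. An expectation, however, does not tell us whether CV is close to the corrected criterion on a given sample. The inconsistency of the jackknife variance of the median \citep{Efr82} suggests that it may not be.

We consider a fixed number of parameters, and a loss $\phi$ which is the sum of a smooth convex term and a Lipschitz convex function of a linear residual. Under the density, moment and lattice conditions (A1)--(A5) below, our main result (Theorem~\ref{main}) is that
\[
n(\CV-\Psi)\ \longrightarrow\ \Lambda\quad\text{in distribution},
\]
where $\Lambda$ is explicit and independent of the normal limit of the estimator. If $\psi=\phi$, then $\E\Lambda=T$, and $\Lambda$ is constant exactly when the kinks do not contribute to the Hessian of the risk. Within this class, one derivative of the loss is therefore enough for the trace formula to hold up to $o_p(1/n)$. With a contributing kink, no estimate of the Hessian can make it hold. For piecewise quadratic functions of the residual, Theorem~\ref{acv} gives a criterion which recovers the accuracy of (\ref{uacv}) under conditions on the smooth term. To our knowledge the limit law is new, apart from the case of a single sample quantile, which can be computed from order statistics.

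Section 2 gives the framework and the criterion, and section 3 some particular cases. The asymptotic distribution is derived in section 4. Section 5 contains two illustrations, one of them with a discontinuous assessment loss, and section 6 is a conclusion.

\section{An approximate crossvalidation criterion for losses with kinks}

\subsection{The losses and the crossvalidation criterion}

Let $Y_1,\ldots,Y_n$ be independent copies of $Y$, with fixed law $P$, and let $\theta\in\R^p$ with $p$ fixed. The estimator $\tk$ minimizes $\Phi_n(\theta)=n^{-1}\sum_i\phi(\theta,Y_i)$, and $\tki$ minimizes $\sum_{j\ne i}\phi(\theta,Y_j)$. Ties are broken in any measurable way. The proofs show that all these minimizers exist with probability tending to one. We write
\[
\CV=n^{-1}\sum_{i=1}^n\psi(\tki,Y_i),\qquad \Psi=n^{-1}\sum_{i=1}^n\psi(\tk,Y_i).
\]
The estimating loss has the form
\[
\phi(\theta,y)=\phi_0(\theta,y)+\rho\{r(\theta,y)\},\qquad r(\theta,y)=x^T\theta-w,
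\]
where $x\in\R^p$ and $w\in\R$ are functions of $y$. In the following assumptions $U$ is a ball centered at a point $\theta_0$.

\begin{itemize}
\item[(A1)] $\phi_0(\cdot,y)$ is finite and convex on $\R^p$ and twice continuously differentiable on $U$, with $\E\sup_U(|\nabla\phi_0|^2+\|\nabla^2\phi_0\|)<\infty$. The function $\rho$ is convex and Lipschitz and has finitely many kinks (points of nondifferentiability). Moreover $\E|x|^2<\infty$.
\item[(A2)] For $\theta\in U$, the law of $(x,r(\theta,Y))$ is $\nu_{\theta,r}(dx)\,dr$, where the finite measures $\nu_{\theta,r}$ are weakly continuous in $(\theta,r)$ and $\int(1+|x|^3)\,\nu_{\theta,r}(dx)$ is bounded.
\end{itemize}

The second derivative of $\rho$ is a finite measure $\mu$, with an atom of mass $c_t$ at each kink $t$. As score we take the subgradient $m(\theta,y)=\nabla\phi_0(\theta,y)+x\rho'_-\{r(\theta,y)\}$, where $\rho'_-$ is the left derivative. Put $m(y)=m(\theta_0,y)$, $V=\E\,m(Y)m(Y)^T$ and $M(y)=\sup_U|m(\theta,y)|$, so that $\E M^2<\infty$. Define
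\[
H=\E\nabla^2\phi_0(\theta_0,Y)+\iint xx^T\nu_{\theta_0,t}(dx)\,\mu(dt),\qquad
H_1=\sum_{t\ \rm kink}c_t\int xx^T\nu_{\theta_0,t}(dx),
\]
and $H_0=H-H_1$. We shall see that $H$ is the Hessian of the estimating risk. The matrix $H_1$ is the part due to the kinks.

\begin{itemize}
\item[(A3)] $\E\,m(Y)=0$ and $H$ is positive definite.
\item[(A4)] One of the following holds.
\begin{itemize}
\item[(a)] The score is non-lattice: $|\E e^{i\zeta^Tm(Y)}|<1$ for all $\zeta\neq0$.
\item[(b)] $\phi=r_+-\tau r$ with $0<\tau<1$, the first coordinate of $x$ is $1$, and the others, if any, have a joint density. The sample size runs through a sequence along which $n\tau\to\beta$ modulo $1$, where $0\le\beta<1$. If $p=1$ we require $\beta\notin\{0,\tau\}$.
\end{itemize}
\item[(A5)] $\psi(\cdot,y)$ is Lipschitz on $U$ with constant $L(y)$, and $\E L^2<\infty$. For almost every $y$ there is a vector $v(y)$ such that the Lipschitz constant of $\psi(\theta,y)-v(y)^T\theta$ on $\{|\theta-\theta_0|\le\delta\}$ tends to $0$ with $\delta$.
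\end{itemize}

By (A2), the convex function $\phi(\cdot,Y)$ is almost surely differentiable at $\theta_0$. Hence $\psi=\phi$ satisfies (A5), with $v=m$. The constant estimated by the trace in (\ref{uacv}) is, in the present notation,
\[
T=\E\{v(Y)^TH^{-1}m(Y)\}.
\]
We write $m_i,v_i,M_i,L_i,x_i$ for values at $Y_i$. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{The approximate criterion}\label{s-acv}

Suppose in this subsection that $\rho$ is piecewise quadratic with finitely many break points, linear pieces being allowed. Choose numbers $\ell_n$ such that $\max_i(1+M_i)/\ell_n\to0$ in probability. If $M$ is bounded or sub-Gaussian we can take $\ell_n=\log n$. After computing $\tk$, select the observations
\[
{\cal N}=\{j:\ r(\tk,Y_j)\text{ is within }|x_j|\ell_n/n\text{ of a break point}\}.
\]
Define $\tilde\phi_j$ from $\phi(\cdot,Y_j)$ by two replacements. For every $j$, replace $\phi_0$ by its second order Taylor polynomial at $\tk$. For $j\notin{\cal N}$, also replace $\rho$ by the polynomial which agrees with it near $r(\tk,Y_j)$. Each $\tilde\phi_j$ is convex. The criterion is
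\[
\ACV=n^{-1}\sum_{i=1}^n\psi(\tilde\theta_{-i},Y_i),\qquad \tilde\theta_{-i}\in{\rm argmin}\sum_{j\ne i}\tilde\phi_j .
\]
The polynomial terms are summed once. Each of the $n$ problems then involves one quadratic polynomial in $p$ variables and at most $|{\cal N}|$ observations. Pooling the observations which are far from a kink is the idea of \citet{Por97}. Keeping a nonsmooth term exact while expanding the rest is that of \citet{Wil20}, and \citet{Cau01} gave exact leave-one-out updates for support vector machines. What has to be shown is that so few observations suffice.

In section \ref{s-near} we prove, under (A1)--(A4) and for all choices of the minimizers $\tki$, that
\begin{equation}\label{stab}
\max_{i\le n}\frac{n|\tki-\tk|}{1+M_i}=O_p(1),\qquad |{\cal N}|=O_p(\ell_n).
\end{equation}
The first bound does not require $\rho$ to be piecewise quadratic.

\begin{theorem}\label{acv}
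Assume (A1)--(A4) and let $\rho$ be piecewise quadratic. Then $|{\cal N}|=O_p(\ell_n)$, and the following hold.

(i) If $\phi_0$ is a polynomial of degree at most two in $\theta$, then with probability tending to one the exact and approximate leave-one-out problems have the same sets of minimizers for all $i$. On this event, with a common rule for ties, $\ACV=\CV$ for every assessment loss.

(ii) Suppose that $\E\nabla^2\phi_0(\theta_0,Y)$ is positive definite, that $\nabla^2\phi_0$ is Lipschitz on $U$ with an integrable constant, and that (A5) holds with $\E LM^2<\infty$. Then $\ACV=\CV+O_p(n^{-2})$.
\end{theorem}

\begin{proof}
By (\ref{stab}), with probability tending to one all exact minimizers lie in the open ball with center $\tk$ and radius $\ell_n/n$. On this ball no residual with $j\notin{\cal N}$ reaches a break point. The exact and approximate objectives thus differ there only by the Taylor remainders of $\phi_0$.

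In case (i) the remainders vanish. If a convex function has a nonempty compact set of minimizers, any convex function which agrees with it near that set has the same minimizers. This proves (i).

In case (ii), the approximate objective has at $\tki$ a subgradient of norm $O_p(n)|\tki-\tk|^2$. By the law of large numbers, and since $\max_j\|\nabla^2\phi_0(\tk,Y_j)\|=o_p(n)$, all the approximate objectives are $cn$-strongly convex with probability tending to one. Hence $|\tilde\theta_{-i}-\tki|\le O_p(n^{-2})(1+M_i)^2$, uniformly in $i$. Multiply by $L_i$ and average.
\end{proof}

\section{Particular cases}

In this section $\theta_0$ is a point satisfying (A3). No model is assumed to be well specified.

\subsection{Quantile regression}
The loss of \citet{Koe78} corresponds to $\phi_0=-\tau r$ and $\rho(r)=r_+$. Suppose that $\E|x|^3<\infty$ and that $w$ has a bounded conditional density $f(w|x)$, continuous in $w$. Then (A1) and (A2) hold, $\nu_{\theta,r}$ having density $f(x^T\theta-r|x)$ with respect to the law of $x$. We find $H_0=0$ and $H_1=H=\E\{f(x^T\theta_0|x)xx^T\}$. Condition (A4a) holds if $x$ has a density. An intercept confines the first coordinate of the score to $\Z-\tau$, which is the reason for (A4b). For $p\ge2$, every sequence of sample sizes has a subsequence of the kind required there. Theorem~\ref{acv}(i) applies.

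\subsection{Support vector machines}\label{s-svm}
Let $x$ be minus the feature vector multiplied by the label $\pm1$, and let $w=-1$. The linear support vector machine without offset has $\phi_0=\gamma|\theta|^2/2$, with $\gamma>0$ fixed, and $\rho(r)=r_+$. Suppose that $\theta_0\ne0$ and that $x$ has a continuous density $f$ with compact support. Then (A1) and (A2) hold, $\nu_{\theta,r}$ being $f/|\theta|$ times the surface measure on $\{x^T\theta=r-1\}$. The score is $\gamma\theta_0+x1_{r>0}$. Its mean is zero, so $\Pp(r>0)>0$. Its law thus has an absolutely continuous part, which gives (A4a). Here $H_0=\gamma I$, and $H_1\neq0$ as soon as $f$ is positive somewhere on the margin. Theorem~\ref{acv}(i) applies again.

\subsection{Huber and power losses}
Consider regression under the density condition of section 3.1. Huber's loss can be taken as $\rho$. The loss $|r|^\alpha$, $1<\alpha<2$, is the sum of a Lipschitz convex function and a convex function with bounded continuous second derivative. It satisfies (A1) if $x$ and $w$ have fourth moments. For both losses and every $\zeta\ne0$, the inequality $\zeta^TH\zeta>0$ implies that the law of $\zeta^Tm$ has a non-atomic part, so (A4a) holds. Neither loss is twice differentiable, but $H_1=0$. Theorem~\ref{main} will give $\CV=\Psi+T/n+o_p(1/n)$.

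\section{Asymptotic distribution of the leave-one-out correction}

\subsection{The limit}\label{s-limit}

Deleting an observation moves the estimator by an amount of order $1/n$. Only a bounded number of kinks lie within that distance, so they do not average out. To describe them, put
\[
k(u;x,a)=(a+x^Tu)_+-a_+-1_{a>0}\,x^Tu .
\]
This function is convex in $u$, with a kink on the hyperplane $a+x^Tu=0$, and
\begin{equation}\label{k}
0\le k(u;x,a)\le|x^Tu|\,1_{|a|\le|x^Tu|},\qquad \int k(u;x,a)\,da=\tfrac12(x^Tu)^2 .
\end{equation}
Let $\nu$ be the finite measure on $\R^p\setminus\{0\}$ given by $\int g\,d\nu=\sum_tc_t^{-1}\int_{x\ne0} g(c_tx)\,\nu_{\theta_0,t}(dx)$, the sum being over the kinks. Then $\int xx^Td\nu=H_1$. For a Poisson process $\{(\xi_j,a_j)\}$ with intensity $\nu(dx)\,da$, set
\[
F(u)=\tfrac12u^TH_0u+\sum_jk(u;\xi_j,a_j).
\]
On a bounded set only finitely many terms are nonzero.

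The estimator also lies exactly on some kinks. Independently of $F$, draw an integer $q\in\{0,\ldots,p\}$ and a $q\times p$ matrix $X$, with rows $X_j^T$, from the law
\begin{equation}\label{dpp}
\frac{J(X)}{q!\,\det H}\,\nu^{\otimes q}(dX),\qquad
J(X)=\left|\det\begin{pmatrix}H_0&X^T\\X&0\end{pmatrix}\right| ,
\end{equation}
where $J=\det H_0$ for $q=0$. This law has mass one. Indeed, if $H_0$ is invertible, then $J(X)=\det H_0\det(XH_0^{-1}X^T)$. By the Cauchy--Binet formula, $\int\det(XH_0^{-1}X^T)\,d\nu^{\otimes q}/q!$ is the $q$th elementary symmetric function of the eigenvalues of $H_0^{-1}H_1$, and these functions sum to $\det H/\det H_0$. The singular case follows by continuity. For $H_0=0$ we have $q=p$ and $J(X)=(\det X)^2$. The limit law of the interpolated covariates in quantile regression was studied by \citet{Kni08}.

Given $q$, and independently of $X$ and $F$, let $b_1,\ldots,b_q$ be independent and uniform on $[0,1]$. In case (b) of (A4), replace $b_p$ by the number in $[0,1)$ for which $\sum b_j=\beta$ modulo $1$. Finally define
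\begin{equation}\label{Fo}
\Fo(u)=F(u)+\sum_{j=1}^q\{(X_j^Tu)_+-b_jX_j^Tu\},\qquad
G(z)={\rm argmin}_u\{\Fo(u)-z^Tu\}.
\end{equation}
We shall see that, almost surely, $G\{m(y)\}$ is uniquely defined for $P$-almost every $y$. The random map $G$ takes the place of the inverse Hessian.

\begin{theorem}\label{main}
Under (A1)--(A5), the pair $\{n^{1/2}(\tk-\theta_0),\,n(\CV-\Psi)\}$ converges in distribution to $(Z,\Lambda)$, where $Z\sim N(0,H^{-1}VH^{-1})$ is independent of
\[
\Lambda=\int v(y)^TG\{m(y)\}\,P(dy).
\]
Moreover:

(i) $\E\Lambda=T$ in case (a) of (A4), and also in case (b) if $\E\,v(Y)=0$;

(ii) if $H_1=0$, then $\Lambda=T$;

(iii) if $\psi=\phi$ and $H_1\ne0$, then $\Lambda$ is not almost surely constant.
\end{theorem}

Thus, for $\psi=\phi$, an expansion $\CV=\Psi+\hat T/n+o_p(1/n)$ with $\hat T$ converging in probability to a constant exists if and only if $H_1=0$.

The difficulty in the proof is that $\tk$ depends on the kinks which surround it. We first work at a fixed $\theta$, and then integrate over $\theta$. Let ${\cal C}$ be the space of finite convex functions on $\R^p$, with locally uniform convergence. We use three facts from \citet[Theorems 10.8, 24.5 and 25.5]{Roc70}. Convergence in ${\cal C}$ is equivalent to pointwise convergence on a countable dense set. It entails convergence of subgradients wherever the limit is differentiable. Every member of ${\cal C}$ is differentiable almost everywhere. By the first fact, weak convergence on ${\cal C}$ follows from that of the finite-dimensional distributions. The lemmas below assume (A1)--(A4).

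\subsection{The estimating function near a fixed point}

Define
\[
\Delta_{\theta,\epsilon}(u,y)=\frac{\phi(\theta+\epsilon u,y)-\phi(\theta,y)}{\epsilon}-u^Tm(\theta,y)\ \ge0,
\]
and put $F_{n,\theta}(u)=\sum_i\Delta_{\theta,1/n}(u,Y_i)$ and $S_n(\theta)=\sum_im(\theta,Y_i)$. Then
\begin{equation}\label{local}
n^2\{\Phi_n(\theta+u/n)-\Phi_n(\theta)\}=F_{n,\theta}(u)+S_n(\theta)^Tu .
\end{equation}
The contribution of $\rho$ to $\Delta_{\theta,\epsilon}$ is $\int k\{u;x,(r-t)/\epsilon\}\,\mu(dt)$. By (A2), its expectation divided by $\epsilon$ is
\begin{equation}\label{triple}
\int\mu(dt)\int da\int k(u;x,a)\,\nu_{\theta,t+\epsilon a}(dx).
\end{equation}
By (\ref{k}) and the bound on third moments, the inner integral is at most $C\min(1,a^{-2})$ for fixed $u$. Its part over $|x|>A$ is at most $C\min(A^{-2},a^{-2})$. So this region contributes $O(1/A)$ to (\ref{triple}), uniformly in $\theta$ and $\epsilon$. Dominated convergence, with Taylor's formula for $\phi_0$, gives
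\begin{equation}\label{mean}
\epsilon^{-1}\E\Delta_{\theta,\epsilon}(u,Y)\to\tfrac12u^THu\qquad\text{as }(\theta,\epsilon)\to(\theta_0,0).
\end{equation}
The same holds separately for $\phi_0$, for the atoms of $\mu$ and for its non-atomic part, each with its own part of $H$. Taking $\theta=\theta_0$ and passing to subgradients, we get $\E\,m(\theta_0+\epsilon h,Y)=\epsilon Hh+o(\epsilon)$.

Let $\lambda$ be Lebesgue measure on $\R^p$ in case (a). In case (b), let it be counting measure on $\Z-\beta$ times Lebesgue measure on $\R^{p-1}$, and restrict Fourier variables to $|\zeta_1|\le\pi$. In that case too, $|\E e^{i\zeta^Tm}|<1$ for $\zeta\neq0$: either $\zeta^Tm$ has no atoms, or it takes two values at distance $|\zeta_1|$. In both cases $V$ is therefore invertible, and we write $\varphi_V$ for the $N(0,V)$ density. As $\theta\to\theta_0$, $m(\theta,Y)\to m(Y)$ almost surely, with square integrable envelope $M$. A second order expansion near $\zeta=0$ and uniform convergence elsewhere show that, on each compact set of $\zeta$ and for $\theta$ near $\theta_0$,
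\begin{equation}\label{char}
|\E e^{i\zeta^Tm(\theta,Y)}|\le1-c|\zeta|^2 .
\end{equation}
The next lemma is a local limit theorem for $S_n$, jointly with $F_{n,\theta}$. Its proof follows the Fourier method of \citet{Stone65} and \citet[Chapter 10]{Bre68}.

\begin{lemma}\label{llt}
Fix $h$ and let $\theta_n=\theta_0+n^{-1/2}h$. Then $F_{n,\theta_n}\to F$ in distribution. For every lower semicontinuous $f\ge0$ on $\R^p\times{\cal C}\times\R$,
\[
\liminf_n\,n^{p/2}\,\E f\{S_n(\theta_n),F_{n,\theta_n},n^{-1/2}\}\ \ge\ \varphi_V(Hh)\int\E f(s,F,0)\,\lambda(ds).
\]
\end{lemma}

\begin{proof}
Fix finitely many points $u_l$ and reals $\eta_l$. Write $D=\sum_l\eta_l\Delta_{\theta_n,1/n}(u_l,Y)=D'+D''$, where $D''$ comes from the atoms of $\mu$. By (\ref{mean}), $n\E|D'|$ and $n\E|D''|$ are bounded.

We claim that $n\E(|D'|1_{|D'|>\delta})\to0$ for every $\delta>0$. It suffices to check this for each of the two parts of $D'$. The part due to $\phi_0$ is at most $Cn^{-1}\sup_U\|\nabla^2\phi_0\|$, so dominated convergence applies. The part due to the non-atomic component of $\mu$ tends to $0$ uniformly on $|x|\le A$, because that component has a uniformly continuous distribution function. The region $|x|>A$ contributes $O(1/A)$. This proves the claim, and hence
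\[
n(\E e^{iD'}-1)\to\tfrac i2\textstyle\sum_l\eta_lu_l^TH_0u_l .
\]
On $|x|\le A$ and for large $n$, at most one kink contributes to $D''$. The substitution used in (\ref{triple}) and the identity $c_tk(u;x,a)=k(u;c_tx,c_ta)$ give
\[
n(\E e^{iD''}-1)\to\iint\big(e^{i\sum_l\eta_lk(u_l;x,a)}-1\big)\,\nu(dx)\,da .
\]
For $D_0=n^{-1/2}\zeta^Tm(\theta_n,Y)$ we have $n(\E e^{iD_0}-1)\to i\zeta^THh-\zeta^TV\zeta/2$ and $n\Pp(|D_0|>\delta)\to0$.

These three limits add. To see this, apply the inequality
\[
\E|(e^{iW}-1)(e^{iW'}-1)|\le\delta\,\E|W'|+4\Pp(|W|>\delta)
\]
to $(W,W')=(D',D'')$ and then to $(D_0,D)$. With $\chi_n(\zeta)=\E e^{i\zeta^Tm(\theta_n,Y)+iD}$ we obtain
\[
\chi_n(n^{-1/2}\zeta)^n\to e^{i\zeta^THh-\zeta^TV\zeta/2}\ \E e^{i\sum_l\eta_lF(u_l)} .
\]
Taking $\zeta=0$ proves the first assertion. By (\ref{char}) we also have $|\chi_n(\zeta)|\le1-c|\zeta|^2+C/n$ on compact sets.

In case (a), take a strictly positive integrable function $\omega(s)=\int e^{i\zeta^Ts}\hat\omega(\zeta)\,d\zeta$, with $\hat\omega$ continuous and compactly supported. A product over coordinates of sums of two Fej\'er kernels with incommensurable scales will do. For each $\zeta'$,
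\begin{align*}
n^{p/2}\,\E\big\{\omega(S_n)e^{i\zeta'^TS_n+i\sum_l\eta_lF_{n,\theta_n}(u_l)}\big\}
&=\int\hat\omega(n^{-1/2}\zeta-\zeta')\,\chi_n(n^{-1/2}\zeta)^n\,d\zeta\\
&\to\varphi_V(Hh)\int\omega(s)e^{i\zeta'^Ts}\lambda(ds)\ \E e^{i\sum_l\eta_lF(u_l)},
\end{align*}
the integrand being dominated by $Ce^{-c|\zeta|^2}$. In case (b), $S_n$ is a variable with values in $\Z\times\R^{p-1}$, plus a deterministic vector tending to $(-\beta,0,\ldots,0)$. The same computation applies on this group, with $\zeta_1$ ranging over $[-\pi,\pi]$ before rescaling.

By L\'evy's continuity theorem, the law of $(S_n,F_{n,\theta_n})$ weighted by $n^{p/2}\omega(s)$ converges weakly to the product of $\varphi_V(Hh)\omega(s)\lambda(ds)$ and the law of $F$. Apply the portmanteau theorem to $f/\omega$.
\end{proof}

We also need a lower bound at larger distances. It uses only half of the sample.

\begin{lemma}\label{growth}
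There are $c,C>0$ such that, for fixed $K$ and $R\ge1$, uniformly in $|\theta-\theta_0|\le Kn^{-1/2}$,
\[
\Pp\Big\{\sum_{i\le n/2}\Delta_{\theta,1/n}(u,Y_i)<c|u|^2\text{ for some }R\le|u|\le n^{2/3}\Big\}\le Ce^{-cR}+o(1).
\]
\end{lemma}

\begin{proof}
Let $H'=\E\nabla^2\phi_0(\theta_0,Y)$, and let $\delta$ be one sixteenth of the least eigenvalue of $H$. By the uniform law of large numbers, the part of the sum due to $\phi_0$ is at least $u^TH'u/4-\delta|u|^2$ for all $|u|\le n^{2/3}$, with probability $1-o(1)$.

Let $W(u)$ be the part due to $\rho$, keeping only the observations with $|x_i|\le A$. The omitted terms are nonnegative. Put $Q(u)=u^T(H-H')u/4$. By the first fact on ${\cal C}$, there are a finite set and a $\delta'>0$ such that a convex function within $\delta'$ of $Q$ on this set is within $\delta$ of $Q$ on the unit sphere.

For $u$ in the finite set and $1\le d\le n^{2/3}$, (\ref{mean}) with $\epsilon=d/n$ gives $\E W(du)/d^2=Q(u)+O(1/A)+o(1)$. Fix $A$ so that the error is below $\delta'/2$ for large $n$. The summands of $W(du)$ lie in $[0,Cd]$, so its variance is at most $Cd^3$. By Bernstein's inequality, it deviates from its mean by more than $\delta'd^2/2$ with probability at most $2e^{-cd}$.

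Take a union bound over the finite set and over $d=2^jR\le n^{2/3}$. Outside the exceptional events, the full sum is at least $2\delta d^2$ on each sphere $|u|=d$. It is nondecreasing along rays, which covers the intermediate radii.
\end{proof}

The sum in Lemma~\ref{growth} is at most $F_{n,\theta}$. Passing to the limit on closed annuli, we find that $F(u)\ge c|u|^2$ for all $|u|\ge R_*$, where the random radius $R_*$ has an exponential tail. Since $\Fo\ge F$ and $\Fo(0)=0$, the minimizers in (\ref{Fo}) exist and satisfy
\begin{equation}\label{Gbound}
|G(z)|\le R_*+|z|/c .
\end{equation}
In particular $\Lambda$ is integrable.

\subsection{The limit function seen from its minimum}

Let $\hat u(s)$ minimize $F_s(u)=F(u)+s^Tu$, and write $F_s^\circ=F_s\{\hat u(s)+\cdot\}-F_s\{\hat u(s)\}$. Because the offsets $a_j$ have a diffuse intensity, almost surely any hyperplanes of $F$ with a common point have linearly independent normals.

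The minimizers of $F_s$ are the subgradients at $-s$ of the convex conjugate of $F$, which is finite. So $\hat u(s)$ is unique for Lebesgue almost every $s$, and this settles uniqueness in case (a). In case (b), $F$ is piecewise linear. If $F_s$ has several minimizers, one of them lies on fewer than $p$ hyperplanes. The values of $s$ having such a minimizer belong to countably many affine subspaces, each parallel to the span of at most $p-1$ of the $\xi_j$. For $p\ge2$ this set is null for every translate of $\lambda$, because the $\xi_j$ have first coordinate $1$. For $p=1$ it is contained in $\Z$. Thus in all cases, for each $y$, both $\hat u(s)$ and $\hat u\{s-m(y)\}$ are unique for $\lambda$-almost every $s$.

\begin{lemma}\label{palm}
For every measurable $f\ge0$,
\[
\E\int f\{\hat u(s),F_s^\circ\}\,\lambda(ds)=\det H\int\E f(u,\Fo)\,du .
\]
\end{lemma}

\begin{proof}
Split the left side according to the set of hyperplanes through $\hat u(s)$, and let $q$ be their number. We use the multivariate Mecke formula \citep[Theorem 4.4]{Last17}. It states that the expectation of a sum over ordered $q$-tuples of distinct Poisson points is obtained by adding $q$ points to the process and integrating them against the intensity. The $q$th term is thus an integral against $\nu^{\otimes q}(dX)\,da\,\lambda(ds)/q!$, with $X$ of rank $q$. It is taken over those $(a,s)$ for which the minimizer $u$ of
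\[
F_s+\sum_{j\le q}k(\cdot\,;X_j,a_j)
\]
lies on the $q$ added hyperplanes and on no other. This condition means that, for some $b\in[0,1]^q$,
\begin{equation}\label{change}
a=-Xu,\qquad s=-\nabla F(u)-\sum_{j\le q}(b_j-1_{a_j>0})X_j .
\end{equation}

In case (a), the map $(u,b)\mapsto(a,s)$ is piecewise affine, with absolute Jacobian $J(X)$. If $J(X)=0$, its image is null. Otherwise it is one-to-one outside a null set, since $(a,s)$ almost always determines the minimizer $u$, and then $b$. So $da\,ds$ becomes $J(X)\,du\,db$.

In case (b) only $q=p$ contributes, and $da=|\det X|\,du$. For fixed $u$, the condition $s_1\in\Z-\beta$ means that $\sum b_j=\beta$ modulo $1$. On each slice where $s_1$ is constant, the map from $(b_1,\ldots,b_{p-1})$ to $(s_2,\ldots,s_p)$ has absolute Jacobian $|\det X|$, because the first column of $X$ consists of ones. So $da\,\lambda(ds)$ becomes $J(X)\,du$ times the law of $b$ given in section \ref{s-limit}.

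By (\ref{change}), the objective recentered at $u$ is
\[
u'\mapsto F(u+u')-F(u)-\nabla F(u)^Tu'+\sum_{j\le q}\{(X_j^Tu')_+-b_jX_j^Tu'\}.
\]
The first three terms form the function $F$ built from the points $(\xi_j,a_j+\xi_j^Tu)$. For fixed $u$ these points are again Poisson with the same intensity. Summing over $q$ and comparing with (\ref{dpp}) gives the result.
\end{proof}

The minimizer of $F_s^\circ(u)-z^Tu$ is $\hat u(s-z)-\hat u(s)$. Lemma~\ref{palm} therefore shows that $G(z)$ is almost surely unique for each $z$ in case (a), and for each $z$ with $z_1\in\Z\cup(\Z-\tau)$ in case (b). Fubini's theorem gives the uniqueness announced after (\ref{Fo}).

\subsection{The estimating function near the estimator}\label{s-near}

Put $\hat h=n^{1/2}(\tk-\theta_0)$ and $F_n^\circ(u)=n^2\{\Phi_n(\tk+u/n)-\Phi_n(\tk)\}$. Let $\kappa$ be a continuous probability density on $\R^p$.

\begin{lemma}\label{conv}
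$(\hat h,F_n^\circ)$ converges in distribution to $(Z,\Fo)$, with $Z$ and $\Fo$ independent.
\end{lemma}

\begin{proof}
Let $g\ge0$ be bounded and continuous. Insert the factor $1=n^p\int\kappa\{n(\tk-\theta)\}\,d\theta$ and substitute $\theta=\theta_0+n^{-1/2}h$. With $\hat u=n(\tk-\theta)$ this gives
\[
\E g(\hat h,F_n^\circ)=\int n^{p/2}\,\E\{\kappa(\hat u)\,g(h+n^{-1/2}\hat u,F_n^\circ)\}\,dh .
\]
By (\ref{local}), $\hat u$ minimizes $F_{n,\theta}(u)+S_n(\theta)^Tu$, and $F_n^\circ$ is this function recentered at $\hat u$.

For $\Gamma\in{\cal C}$ put $\Gamma_s(u)=\Gamma(u)+s^Tu$, and define
\[
f(s,\Gamma,\epsilon)=\min_{u\in{\rm argmin}\,\Gamma_s}\kappa(u)\,g\{h+\epsilon u,\ \Gamma_s(u+\cdot)-\Gamma_s(u)\}
\]
if the set of minimizers is nonempty and bounded, and $f=0$ otherwise. Having such a set of minimizers is an open condition in ${\cal C}$. Under it, the minimizers of a convergent sequence stay bounded and accumulate only at minimizers of the limit. Hence $f$ is lower semicontinuous. Fatou's lemma and Lemmas \ref{llt} and \ref{palm} give
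\[
\liminf_n\E g(\hat h,F_n^\circ)\ge\int\det H\ \varphi_V(Hh)\,\E g(h,\Fo)\,dh=\E g(Z,\Fo).
\]
The right side comes from a probability measure, so this inequality for all $g$ implies weak convergence. The lower bound uses only samples for which a minimizer exists. Taking $g=1$ shows that these have probability tending to one.
\end{proof}

The next lemma carries bounds at a fixed $\theta$ over to the neighborhood of $\tk$.

\begin{lemma}\label{transfer}
Let $A_{n,R}(\theta)$ be events, jointly measurable in $\theta$ and the data, which depend only on the first half of the sample, or only on the second half. Suppose that for every $K$,
\[
\lim_{R\to\infty}\limsup_n\sup_{|\theta-\theta_0|\le Kn^{-1/2}}\Pp\{A_{n,R}(\theta)\}=0 .
\]
Then $\lim_{R\to\infty}\limsup_n\Pp\{A_{n,R}(\theta)\text{ occurs for all }|\theta-\tk|\le1/n\}=0$.
\end{lemma}

\begin{proof}
For $|\theta-\tk|\le1/n$, $S_n(\theta)$ is a subgradient of $F_n^\circ$ at a point of the unit ball. By Lemma~\ref{conv} we can choose $K$ so that, with limiting probability as close to one as we wish, all these $\theta$ satisfy $|\theta-\theta_0|\le Kn^{-1/2}$ and $|S_n(\theta)|\le K$. If the event in the conclusion also occurs, the set
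\[
\{\theta:\ |\theta-\theta_0|\le Kn^{-1/2},\ |S_n(\theta)|\le K,\ A_{n,R}(\theta)\text{ occurs}\}
\]
has volume at least $cn^{-p}$.

Condition on the half of the sample which determines $A_{n,R}(\theta)$. By the concentration inequality of \citet{Ess66}, a random vector lies in a given ball of radius $K$ with probability at most $C_K$ times the integral of the modulus of its characteristic function over the unit ball. For the sum of the scores in the other half, (\ref{char}) makes this $O(n^{-p/2})$. The expected volume of the set is therefore at most $C_Kn^{-p}\sup_\theta\Pp\{A_{n,R}(\theta)\}$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of (\ref{stab})]
Apply Lemma~\ref{transfer} to the events of Lemma~\ref{growth}. For large $R$ and $K$, with limiting probability as close to one as we wish, there is a $\theta$ within $1/n$ of $\tk$ such that $|S_n(\theta)|\le K$ and $F_{n,\theta}(u)\ge c|u|^2$ for $R\le|u|\le n^{2/3}$. Also $\max_iM_i=o_p(n^{1/2})$. In the coordinate $u$, the $i$th leave-one-out objective is
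\[
F_{n,\theta}(u)+S_n(\theta)^Tu-n\{\phi(\theta+u/n,Y_i)-\phi(\theta,Y_i)\}.
\]
It is convex and vanishes at $0$. On the sphere $|u|=R+(K+M_i)/c$ it is at least $c|u|^2-(K+M_i)|u|>0$. Its minimizers thus exist and lie inside this sphere, which proves the first bound.

If $j\in{\cal N}$ and $|\theta-\tk|\le1/n$, then $r(\theta,Y_j)$ is within $\epsilon|x_j|$ of a break point, where $\epsilon=(\ell_n+1)/n$. For fixed $\theta$ and each break point $t$, this has probability
\[
\epsilon\int\nu_{\theta,t+\epsilon a}\{|x|\ge|a|\}\,da\le C\epsilon .
\]
So it happens for more than $R\ell_n$ observations in a given half of the sample with probability at most $C/R$. Lemma~\ref{transfer}, applied to each half, proves the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

{\it Convergence.} Put $u_i=n(\tki-\tk)$. Let $e_i$ be the sum of the Lipschitz constants of $\phi(\theta,Y_i)-m_i^T\theta$ and $\psi(\theta,Y_i)-v_i^T\theta$ on $\{|\theta-\theta_0|\le n^{-1/4}\}$. By dominated convergence $\E e_i^2\to0$. With probability tending to one, $\tk$ and all the $\tki$ lie in this ball. Then (\ref{stab}) gives
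\[
\Big|n(\CV-\Psi)-n^{-1}\sum_iv_i^Tu_i\Big|\le n^{-1}\sum_ie_i|u_i|=o_p(1).
\]
Also with probability tending to one, the definition of $\tki$ gives
\begin{equation}\label{approxmin}
F_n^\circ(u_i)-m_i^Tu_i\le F_n^\circ(u)-m_i^Tu+e_i|u-u_i|\qquad\text{for all $i$ and all }|u|\le n^{1/2}.
\end{equation}

Let $\pi_n$ be the empirical law of the $(m_i,v_i,u_i,e_i)$. By (\ref{stab}) its first moment is $O_p(1)$, so the random measures $\pi_n$ form a tight sequence. Consider a subsequence along which $(\hat h,F_n^\circ,\pi_n)$ converges in distribution, say to $(Z,\Fo,\pi)$. By Skorokhod's representation and a further extraction, we may assume that the convergence is almost sure and that (\ref{approxmin}) eventually holds.

Under $\pi$ the first two coordinates have the law of $\{m(Y),v(Y)\}$, and the last is $0$. Each point $(m,v,u,0)$ of the support of $\pi$ is a limit of atoms of $\pi_n$. By (\ref{approxmin}), its third coordinate minimizes $\Fo(u)-m^Tu$. By uniqueness, $\pi$ is the law of $(m,v,G(m),0)$ under $P$.

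Finally, $|v_i^Tu_i|\le O_p(1)L_i(1+M_i)$ uniformly in $i$, and $\E L(1+M)<\infty$. Truncating $v^Tu$ at a high level therefore changes $\int v^Tu\,d\pi_n$ by an amount which is small in probability, uniformly in large $n$. By (\ref{Gbound}) the same is true for $\pi$. Thus $\int v^Tu\,d\pi_n\to\Lambda$ in distribution, jointly with $\hat h$. Since $\Lambda$ is a function of $\Fo$, it is independent of $Z$.

\medskip\noindent
{\it Proof of (i).} Let $\mathbb G=\R^p$ in case (a) and $\mathbb G=\Z\times\R^{p-1}$ in case (b). The measure $\lambda$ is invariant under $\mathbb G$. For $z,z'\in\mathbb G$ and measurable $g\ge0$, two applications of Lemma~\ref{palm} give
\begin{align}
\det H\ \E g\{G(z+z')-G(z)\}
&=\E\int\kappa\{\hat u(s)\}\,g\{\hat u(s-z-z')-\hat u(s-z)\}\,\lambda(ds)\nonumber\\
&=\E\int\kappa\{\hat u(s+z)\}\,g\{\hat u(s-z')-\hat u(s)\}\,\lambda(ds)\label{shift}\\
&=\det H\ \E\int\kappa\{u+G(-z)\}\,g\{G(z')\}\,du=\det H\ \E g\{G(z')\}.\nonumber
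\end{align}
So $G(z+z')-G(z)$ has the law of $G(z')$, and $\E G(Nz)=N\,\E G(z)$ for all positive integers $N$.

The variable $F(Nu)$ has mean $N^2u^THu/2$ and variance $N^3\int|x^Tu|^3d\nu/3$. Hence $N^{-2}\Fo(Nu)\to u^THu/2$ in probability, and by convexity $G(Nz)/N\to H^{-1}z$ in probability. This sequence is uniformly integrable by (\ref{Gbound}). It follows that
\[
\E G(z)=H^{-1}z\qquad(z\in\mathbb G),
\]
and Fubini's theorem gives $\E\Lambda=T$ in case (a).

In case (b) the scores have first coordinate in $\Z-\tau$. For such a $z$ and for $z'\in\mathbb G$, the computation (\ref{shift}) remains valid if $\beta$ is replaced by $\beta-\tau$, modulo $1$, from its second line on. The uniqueness needed for $p=1$ holds because $\beta\notin\{0,\tau\}$. Therefore $\E G(z+z')-\E G(z)=H^{-1}z'$. So $\E G\{m(y)\}-H^{-1}m(y)$ does not depend on $y$, and it does not contribute to $\E\Lambda$ when $\E v=0$.

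\medskip\noindent
{\it Proof of (ii).} If $H_1=0$, then $\nu=0$ and $q=0$, so $G(z)=H^{-1}z$.

\medskip\noindent
{\it Proof of (iii).} Here $v=m$ has mean zero. If $\Lambda$ were constant, it would equal $T=\Tr(H^{-1}V)$ by (i). Add to the Poisson process $N$ independent points, with $x$ drawn from the normalized measure $\nu$ and $a$ independently uniform on $[-1,1]$. By the Mecke formula the law of the new process is absolutely continuous with respect to that of the old one. The resulting variable $\Lambda_N$ would therefore equal $T$ almost surely, for every $N$.

Let $W_N$ be the sum of the added functions $k$, and let $G_N(z)$ minimize $\Fo(u)+W_N(u)-z^Tu$. The bound (\ref{Gbound}) holds for $G_N$ with the same $R_*$. The function $W_N$ vanishes on $\ker H_1$. By the strong law and convexity, $W_N/N$ converges locally uniformly to a function which is positive outside $\ker H_1$. Since $W_N\{G_N(z)\}\le z^TG_N(z)$ is bounded, every limit point of $G_N(z)$ lies in $\ker H_1$ and minimizes $\Fo(u)-z^Tu$ over that subspace.

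On $\ker H_1$ we have $\Fo(u)=u^THu/2$. So $G_N(z)\to Bz$, where $H^{1/2}BH^{1/2}$ is the orthogonal projection on the proper subspace $H^{1/2}\ker H_1$. By dominated convergence $\Lambda_N\to\Tr(BV)$. This is smaller than $T$ because $V$ is positive definite, a contradiction. \qed

\section{Illustrations}

\subsection{Choice of an estimator of a quantile}

Take $p=1$, $x=1$ and $\psi=\phi$ in case (b). Let $w$ have a bounded continuous density $f$, positive at its $\tau$-quantile $\theta_0$. Then $T=\tau(1-\tau)/f(\theta_0)$. The function $\Fo$ has subdifferential $[-\beta,1-\beta]$ at $0$, and elsewhere its slope increases by one at the points of a Poisson process of rate $f(\theta_0)$. The score equals $1-\tau$ with probability $\tau$, and $-\tau$ otherwise. If $\beta>\tau$, then $G(-\tau)=0$ and $G(1-\tau)$ is the first Poisson point to the right of $0$. The case $\beta<\tau$ is symmetric. In both cases
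\[
\Lambda=T{\cal E},\qquad{\cal E}\text{ standard exponential}.
\]

This randomness affects the choice between estimators. Compare the sample quantile with the fixed value $\theta_0$, which has the smaller risk and whose criterion is $\Phi_n(\theta_0)$. The variable
\[
n\{\Phi_n(\theta_0+n^{-1/2}h)-\Phi_n(\theta_0)\}-n^{-1/2}hS_n(\theta_0)
\]
has mean tending to $Hh^2/2$ by (\ref{mean}), and variance tending to $0$. By convexity it converges to $Hh^2/2$ locally uniformly in probability. Thus $n\{\Psi-\Phi_n(\theta_0)\}=-H\hat h^2/2+o_p(1)$, and Theorem~\ref{main} gives
\[
n\{\CV-\Phi_n(\theta_0)\}\to T({\cal E}-\chi^2_1/2)\quad\text{in distribution},
\]
with independent terms. Crossvalidation makes the wrong choice with limiting probability
\[
\Pp(\chi_1^2>2{\cal E})=1-2^{-1/2}\approx0.293 .
\]
For the trace criterion $\Psi+T/n$ this probability is $\Pp(\chi_1^2>2)\approx0.157$.

\subsection{The number of leave-one-out classification errors}

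The method also handles the discontinuous assessment loss $\psi(\theta,y)=1_{r(\theta,y)>t_*}$.

\begin{theorem}\label{count}
Assume (A1)--(A3) and (A4a), and let $t_*$ not be a kink of $\rho$. Suppose that $M(y)\le C(1+|x|)$ and that $m(\theta,y)=\bar m\{\theta,x,r(\theta,y)\}$, where $\bar m$ is continuous at every point $(\theta_0,x,t_*)$. Put $m_*(x)=\bar m(\theta_0,x,t_*)$. Then, for this assessment loss, $n(\CV-\Psi)$ converges in distribution to $N_+-N_-$. Given $\Fo$, the variables $N_\pm$ are independent and Poisson, with means
\[
\int\big[x^TG\{m_*(x)\}\big]_\pm\,\nu_{\theta_0,t_*}(dx).
\]
\end{theorem}

\begin{proof}
Let $\Pi_{n,\theta}$ be the point process of the pairs $(x_i,\,n\{r(\theta,Y_i)-t_*\})$. In the proof of Lemma~\ref{llt}, add to $D''$ a continuous compactly supported function of this pair. The added term has mean absolute value $O(1/n)$, and for large $n$ it vanishes whenever a kink contributes. So Lemma~\ref{llt} holds jointly with $\Pi_{n,\theta_n}$. The limit $\Pi$ of this process is Poisson with intensity $\nu_{\theta_0,t_*}(dx)\,da$, and independent of $F$. Recentering at $u$ maps $(x,a)$ to $(x,a+x^Tu)$, which is continuous and preserves the law of $\Pi$. The proof of Lemma~\ref{conv} then gives $(F_n^\circ,\Pi_{n,\tk})\to(\Fo,\Pi)$, with independent components.

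The point $(x_i,a_i)$ of $\Pi_{n,\tk}$ contributes $1_{a_i+x_i^Tu_i>0}-1_{a_i>0}$ to $n(\CV-\Psi)$. By (\ref{stab}), outside an event of small probability this is zero unless $|a_i|\le C(1+|x_i|)^2$. For fixed $\theta$, the expected number of points of $\Pi_{n,\theta}$ with $|a|\le(C+1)(1+|x|)^2$ and $|x|>R$ is at most a constant times
\[
\int\min(R^{-3},|a|^{-3/2})\,da=O(1/R).
\]
By Lemma~\ref{transfer}, applied to each half of the sample, we may thus restrict attention to the points in a compact set.

For these points, the continuity of $\bar m$ shows that (\ref{approxmin}) holds with $m_*(x_i)$ in place of $m_i$ and with errors $e_i$ tending uniformly to $0$. In a Skorokhod representation, $u_i$ therefore converges to $G\{m_*(x)\}$ when $(x_i,a_i)$ converges to a point $(x,a)$ of $\Pi$. Since $\Pi$ is independent of $\Fo$, this minimizer is almost surely unique, and neither $a$ nor $a+x^TG\{m_*(x)\}$ vanishes. The sum of the contributions converges to the corresponding sum over $\Pi$. Counting its terms equal to $1$ and to $-1$ gives the result.
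\end{proof}

For the support vector machine of section \ref{s-svm}, misclassification corresponds to $t_*=1$, and $m_*(x)=x+\gamma\theta_0$. For logistic regression, take $\phi_0=0$, $\rho(r)=\log(1+e^r)$ and $w=t_*=0$, with the same conditions on $x$ and $\theta_0$. Then (A4a) holds because $\zeta^Tm$ is a nonconstant analytic function of $x$. We have $G(z)=H^{-1}z$ and $m_*(x)=x/2$. The number of leave-one-out errors minus the number of training errors is therefore asymptotically Poisson, with mean $\frac12\int x^TH^{-1}x\,\nu_{\theta_0,0}(dx)$.

\section{Conclusion}

For the convex losses considered here, the inverse Hessian in the trace formula has to be replaced by the random map $G$. In the non-lattice case its mean is the inverse Hessian. This explains how a trace correction can be right on average and still fail to approximate crossvalidation. For the piecewise quadratic losses of section 3, the leave-one-out fits can nevertheless be recovered exactly, with probability tending to one, from a single full fit and the $O_p(\ell_n)$ observations near a break point.

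The results are asymptotic and concern a fixed dimension and a fixed law, and no rate is given in Theorem~\ref{main}. They do not cover nonconvex losses, or lattice scores other than those of (A4b). In particular, support vector machines with an offset are not included.

\end{document}
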